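\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assn}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\title{Inference for Group Interaction Experiments:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a group interaction experiment, treatment is given to groups whose members may affect one another. \citet{fsw} show that, under sparse sampling, the usual effect estimator is asymptotically normal and its cluster-robust variance estimator is consistent. We give an elementary proof that covers fixed and randomly formed groups, of equal or unequal size, with or without interference. We draw the groups independently and redraw only those that overlap an earlier one. By the triangle inequality, this changes the estimator negligibly in mean square, which yields its variance and its limiting distribution together. The only central limit theorem used is the one for bounded independent variables. One more paragraph relaxes the condition $N^2/n\to0$ on the sample and population sizes to $N/n\to0$, which is sharp.
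\end{abstract}
\textbf{Keywords:} \emph{Group Interaction Experiments, Interference, Design-Based Inference, Cluster-Robust Inference, Coupling}

\section{Introduction}

Many experiments treat people in groups: citizens deliberate under an assigned decision rule \citep{mendelberg}, or firms receive consulting together \citep{iacovone}. A participant's outcome can then depend on who else is in the group. \citet{fsw}, henceforth FSW, develop design-based inference for these experiments. Their main result concerns a sample of $N$ units from a population of $n$, with $N^2/n\to0$. The difference in means, or its version weighted by group size, is asymptotically normal around a population effect, and the cluster-robust estimator is consistent for its variance. This holds whether groups are fixed or randomly formed and whether or not there is interference.

Their proof treats the experiment as two stages, group sampling and then treatment assignment. For the variance, it sums joint inclusion probabilities over overlapping and disjoint pairs of groups and adds Neyman's formula for the second stage. For the distribution, it compares the first stage with independent sampling in total variation. It then attaches a Bernoulli assignment using the two-stage martingale theorem of \citet{ohlsson}, and returns to complete randomization by the coupling of \citet{hajek}. A second pass handles varying group sizes, and fixed groups are referred to earlier literature.

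Two observations make these steps unnecessary. First, treatment is determined by a group's position in the sample, so there is no second stage to analyze. Second, the comparison with independent groups can be made in mean square. Closeness in total variation does not by itself transfer a variance, which is why a separate variance calculation was needed. Closeness in mean square transfers both the variance and the distribution. It requires only that each \emph{single} group be unlikely to overlap its predecessors, and a union bound shows this. The bound does not depend on how groups are formed or on whether their sizes agree, so one argument covers every case.

The view of the design as a sample of disjoint candidate groups, and the idea of comparing it with independent groups, are due to FSW. The other ingredients are classical. \citet{freedman} bounds the total variation distance between sampling with and without replacement, and the strategy of proving a sampling limit theorem by a mean-square coupling goes back to \citet{hajek}. Couplings that discard repeated draws appear in \citet{luh} and \citet{benhamou}. The closest to ours is the coupling of \citet{chauvet} for multistage surveys, which is essentially our construction when groups are fixed. Our contribution is to apply such a coupling to overlapping candidate groups and to show that it gives FSW's theorems in full.

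We know of no other proof of those theorems. For fixed clusters, related results are given by \citet{su} for a finite population and by \citet{bugni} for independently sampled clusters. Like them, we linearize a ratio to handle unequal cluster sizes. \citet{li} and \citet{basse} study random group formation when outcomes depend on groupmates through their attributes. Stein's method gives normal approximations for general sampling and permutation statistics \citep{bolthausen,zhao}, through considerably longer arguments. We use none of these results.

Section~\ref{sec:setting} describes the designs, and Section~\ref{sec:est} defines the estimands and estimators. Section~\ref{sec:theory} states the theorems, explains the argument, and extends it to denser samples. Section~\ref{sec:con} concludes. The complete proof is in the Appendix.

\section{Inferential settings}\label{sec:setting}

The setting is that of FSW, in notation that lets us treat all cases together.

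\subsection{Experimental designs}

The population $\cU$ has $n$ units. Group sizes lie in a fixed finite set $\cM$ with largest element $M$. The experiment selects disjoint groups $\A_1,\dots,\A_G$, of sizes $M_g=|\A_g|$ and total size $N$. Labels $g$ up to a fixed cutoff are treated and the rest are controls, so the treatment of each label is not random.

\begin{description}
\item[Design Case 0: Fixed groups.] The population is already partitioned into groups. We draw $G$ of them in sequence, uniformly and without replacement.
\item[Design Case 1: Random group formation.] The sizes $M_1,\dots,M_G$ are set in advance. A simple random sample of $N$ units is split uniformly at random into labeled groups of these sizes.
\end{description}

We sort the labels into at most $2M$ nonrandom \emph{cells}. Cell $k$ has $G_k$ labels, a treatment $z_k\in\{0,1\}$, and a family $\cG_k$ of \emph{candidate groups}. In Design Case 0, the cells are the two arms and the candidates are the pre-existing groups. In Design Case 1, there is a cell for each pair $(z,m)$ of treatment and size in use, and its candidates are all $m$-element subsets of $\cU$. We write $g\in k$ if label $g$ is in cell $k$. The two designs share the following properties.

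\begin{description}
\item[(P1)] Given $\A_1,\dots,\A_{g-1}$, the group $\A_g$ is uniform over those candidates of its cell that are disjoint from all of them.
\item[(P2)] Every unit lies in the same number $d_k$ of candidates in $\cG_k$.
\end{description}

In Design Case 0, (P1) is the definition and $d_k=1$. In Design Case 1, all sequences of disjoint groups with the prescribed sizes are equally likely. The rule in (P1) gives the same law, since the number of choices at each step does not depend on earlier choices. Here $d_k=\binom{n-1}{m-1}$.

\subsection{Potential outcomes}

Unit $i$ has a nonrandom potential outcome $Y_i(z,\A)$ for each treatment $z$ and each group $\A\ni i$. For $i\in\A_g$ and $g\in k$, we observe $Y_i=Y_i(z_k,\A_g)$.

\begin{assn}[Bounded outcomes]\label{as:bounded}
There is a constant $C$ such that $|Y_i(z,\A)|\le C$ for all $i$, $z$ and $\A$.
\end{assn}

\begin{description}
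\item[Outcome Case 0: No interference.] $Y_i(z,\A)=Y_i(z)$ does not depend on $\A$.
\item[Outcome Case 1: Group interference.] The dependence on $\A$ is arbitrary.
\end{description}
Case $d$-$o$ means Design Case $d$ with Outcome Case $o$.

\section{Estimands and estimators}\label{sec:est}

\subsection{Estimands}

Give each cell a nonrandom weight $\phi_k\ge0$, with the weights summing to one within each arm. Put $a_k=\phi_k$ for treated cells and $a_k=-\phi_k$ for control cells, and define
\[
\mu_k=\frac1n\sum_{i\in\cU}\frac1{d_k}\sum_{\A\in\cG_k:\,i\in\A}Y_i(z_k,\A),
\qquad
\tau=\sum_k a_k\mu_k .
\]
In every case, $\tau$ is the estimand that FSW call $\tau_{do}$. In cases 0-0 and 1-0 it is the average treatment effect, $\mathrm{ATE}=n^{-1}\sum_i[Y_i(1)-Y_i(0)]$. In case 0-1 it is the total effect $\mathrm{TOT}$, which holds each unit in its pre-existing group. In case 1-1 it is the population average marginalized effect $\tau^{(\phi)}_{\mathrm{PAME}}$, written $\tau_{\mathrm{PAME}}$ when there is only one group size.

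\subsection{Estimators}

Let $N_k=\sum_{g\in k}M_g$, and let $\hat\mu_k$ be the mean observed outcome of these $N_k$ units. The effect estimator is
\[
\hat\tau_N=\sum_k a_k\hat\mu_k .
\]
It is the difference in means when the cells are the arms, and FSW's plug-in estimator with arbitrary weights $\phi$ otherwise.

\paragraph{Variance estimators.} For these we take every $G_k\ge2$. The cluster-robust (CR2) and heteroskedasticity-robust (HC2) estimators are
\[
\hat V^{CR}_N=\sum_k a_k^2\sum_{g\in k}\frac{\bigl[\sum_{i\in\A_g}(Y_i-\hat\mu_k)\bigr]^2}{N_k(N_k-M_g)},
\qquad
\hat V^{HR}_N=\sum_k a_k^2\sum_{g\in k}\frac{\sum_{i\in\A_g}(Y_i-\hat\mu_k)^2}{N_k(N_k-1)} .
\]
These are FSW's formulas for the difference in means when the cells are the arms, and their cell-by-cell versions otherwise.\footnote{With fixed groups of unequal size, the sampled sizes are random, and the arm-level formula is the appropriate one. Splitting the arms by size would miss the variation between sizes: if every outcome equals the size of the unit's group, all residuals would vanish although $\Var[\hat\tau_N]>0$.}

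\section{Theory}\label{sec:theory}

Consider a sequence of populations and designs with $\cM$ and $C$ fixed, $G\to\infty$, and $N^2/n\to0$. Since $G\le N\le MG$, the last condition means $G^2/n\to0$, even when $N$ is random. Write
\[
s^2=\Var[\hat\tau_N],\qquad w=\max_k\frac{|a_k|}{G_k},
\]
so that $w$ measures the largest weight placed on one group.

\begin{assn}[Non-degeneracy]\label{as:nondeg}
(i) For some $c>0$, eventually $Gs^2\ge c$. (ii) No group dominates: $w/s\to0$.
\end{assn}

This spells out the conditions under which FSW work. Part (i) is the quantitative form that they give to their non-degeneracy condition in the proof of their Proposition~2. Their limit calculations also treat each cell's share of the groups as bounded away from zero. In that case $w=O(1/G)$, so part (ii) is automatic; as stated, it also allows vanishing shares. Neither part can simply be dropped. If the two members of every pair have outcomes $1$ and $-1$, then $s=0$ although individual outcomes vary. If only two groups are treated, the limit need not be normal. Remark~\ref{rem:primitive} derives both parts from a lower bound on the variance within each cell.

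\begin{theorem}[Asymptotic normality; FSW, Theorem 1]\label{thm:clt}
Let Assumptions~\ref{as:bounded} and~\ref{as:nondeg} hold, with $G\to\infty$ and $N^2/n\to0$. Then in each of the four cases, with homogeneous or varying group sizes,
\[
\frac{\hat\tau_N-\tau}{\sqrt{\Var[\hat\tau_N]}}\rightsquigarrow\mathcal N(0,1).
\]
\end{theorem}

\begin{theorem}[Variance estimation; FSW, Theorem 2]\label{thm:var}
Under the same conditions, $\hat V^{CR}_N/\Var[\hat\tau_N]\xrightarrow{P}1$ in each of the four cases. The same holds for $\hat V^{HR}_N$ in case 1-0, but fails for some populations in each of the other three cases.
\end{theorem}

The last clause is the sense in which $\hat V_N^{HR}$ is consistent only in case 1-0. It cannot fail for every population, because the two estimators coincide for singleton groups. The proof gives an exact criterion. Slutsky's theorem then yields the form used for confidence intervals.

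\begin{corollary}[The $t$-statistic; FSW, Corollary 1]\label{cor:t}
Under the same conditions, $(\hat\tau_N-\tau)/(\hat V^{CR}_N)^{1/2}\rightsquigarrow\mathcal N(0,1)$ in each of the four cases. In case 1-0, $\hat V^{HR}_N$ may replace $\hat V^{CR}_N$.
\end{corollary}

\subsection{The argument with homogeneous group sizes}

When all groups have size $M$, Theorem~\ref{thm:clt} takes three steps in either design. Write $\|X\|=(\E X^2)^{1/2}$.

\textit{Step 1: redraw the overlaps.} Draw candidates $\A_1^*,\dots,\A_G^*$ independently and uniformly. Go through them in order, keeping each one that is disjoint from the groups chosen so far and otherwise redrawing it among the candidates that are. The resulting groups follow the actual design. At most $N$ units are ever in use, and each lies in $\A_g^*$ with probability $M/n$. So a given group is redrawn with probability at most $MN/n$.

\textit{Step 2: the triangle inequality.} Let $\hat\tau_N^*$ be the estimator computed from the independent groups. Both estimators are linear combinations of group means, with the same nonrandom coefficients, whose absolute values sum to $2$. A redraw changes a group mean by at most $2C$. Hence
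\[
\|\hat\tau_N-\hat\tau_N^*\|\le 4C\sqrt{MN/n}=o(N^{-1/2})=o(s).
\]

\textit{Step 3: the classical limit theorem.} The standard deviations of two variables differ by at most the norm of their difference, so $\sd(\hat\tau_N^*)/s\to1$. Now $\hat\tau_N^*$ has mean $\tau$ and is a sum of independent terms, each of size $O(w)=o(s)$. Thus $(\hat\tau_N^*-\tau)/s\rightsquigarrow\mathcal N(0,1)$, and Step 2 gives the same limit for $\hat\tau_N$.

\subsection{Generalization to variable group sizes and variance estimation}

With randomly formed groups of varying size, the coefficients remain nonrandom and the three steps apply as they stand. With fixed groups of varying size, each arm mean has a random denominator. Replacing it by its expectation adds an error of order $w$.

Theorem~\ref{thm:var} is a second use of the triangle inequality. The estimated standard error is the Euclidean length of the vector of weighted group residuals. That vector is close to one with independent coordinates, whose length concentrates by a variance bound.

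\subsection{Beyond sparse sampling}

Step 2 allows all redraws to push the estimator in the same direction. By symmetry their effects are in fact nearly uncorrelated, which gives a stronger result.

\begin{prop}[Vanishing sampling fraction]\label{prop:dense}
Suppose the shares $G_k/G$ are bounded away from zero. Then Theorems~\ref{thm:clt} and~\ref{thm:var} and Corollary~\ref{cor:t} hold with $N/n\to0$ in place of $N^2/n\to0$. For every $\lambda\in(0,1)$, Theorem~\ref{thm:var} can fail when $N/n\to\lambda$.
\end{prop}

\section{Conclusion}\label{sec:con}

Under sparse sampling, the estimator from a group interaction experiment is close in mean square to a sum over independent groups. This one fact accounts for its variance and its normal limit, and the same coupling justifies clustering by group. Interference adds no difficulty, because the proof treats a group's outcomes as an arbitrary bounded function of its membership. With cell shares bounded away from zero, the conclusions need only a vanishing sampling fraction. When that fraction has a positive limit, finite-population corrections appear, and a comparison with independent groups no longer suffices.

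\appendix
\section{Appendix}

Sections~\ref{app:coupling}--\ref{app:var} prove both theorems in all cases. Section~\ref{app:dense} is needed only for Proposition~\ref{prop:dense}.

We use Lindeberg's theorem in the following form \citep[Theorem 27.2]{billingsley}. In a triangular array, let $\xi_1,\dots,\xi_G$ be independent with mean zero and total variance $\sigma^2>0$. If $|\xi_g|\le b$ for all $g$ and $b/\sigma\to0$, then $\sum_g\xi_g/\sigma\rightsquigarrow\mathcal N(0,1)$.

Write $\|X\|_p=(\E|X|^p)^{1/p}$ and $\|X\|=\|X\|_2$. The notation $x\lesssim y$ means $x\le Ky$ for a constant $K$ that depends only on $C$ and $M$. Put
\[
\delta=\sqrt{G/n},\qquad v=\sum_k a_k^2/G_k\le2 .
\]
Let $\Pr_k$ and $\E_k$ refer to a uniform candidate $\A\in\cG_k$, and define
\[
\bar m_k=\E_k|\A|\in[1,M],\qquad r_k(\A)=\sum_{i\in\A}\bigl(Y_i(z_k,\A)-\mu_k\bigr).
\]
By (P2), there are $nd_k=|\cG_k|\,\bar m_k$ pairs $(i,\A)$ with $i\in\A\in\cG_k$, and $\mu_k$ is the average of $Y_i(z_k,\A)$ over them. Therefore
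\begin{equation}\label{eq:count}
\Pr\nolimits_k(i\in\A)=\bar m_k/n\le M/n,\qquad \E_k r_k=0 .
\end{equation}

\subsection{The coupling}\label{app:coupling}

Draw $\A_1^*,\dots,\A_G^*$ independently, each uniform over the candidates of its cell. For $g=1,\dots,G$ in turn, call a candidate of that cell \emph{available} if it is disjoint from $\A_1,\dots,\A_{g-1}$. Set $\A_g=\A_g^*$ if $\A_g^*$ is available. Otherwise draw $\A_g$ afresh, uniformly among the available candidates.

\begin{lemma}[Redrawing overlaps]\label{lem:coupling}
The groups $\A_1,\dots,\A_G$ follow the experimental design. Let $f$ be a function on $\cG_k$ with $|f|\lesssim1$, and let $\bar f$ and $\bar f^*$ be the averages of $f(\A_g)$ and $f(\A_g^*)$ over $g\in k$. Then, for $g\in k$,
\[
\text{\rm(a)}\ \ \|f(\A_g)-f(\A_g^*)\|\lesssim\delta,\qquad
\text{\rm(b)}\ \ \|\bar f-\bar f^*\|\lesssim\delta,\qquad
\text{\rm(c)}\ \ \|\bar f^*-\E_kf\|_4\lesssim G_k^{-1/2}.
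\]
\end{lemma}

\begin{proof}
The candidate $\A_g^*$ is independent of the earlier steps. Given those steps, $\A_g$ is thus uniform over the available candidates, whether it was kept or redrawn. This is (P1). The earlier groups contain at most $MG$ units, so \eqref{eq:count} and a union bound give $\Pr(\A_g\ne\A_g^*)\le M^2\delta^2$. This proves (a), and (b) follows by the triangle inequality. For (c), expanding the fourth power shows that a sum of $G_k$ independent centered variables bounded by $b$ has fourth moment at most $3G_k^2b^4$.
\end{proof}

\subsection{Asymptotic normality}\label{app:clt}

For $g\in k$, define
\[
\xi_g=\frac{a_k}{G_k}\cdot\frac{r_k(\A_g^*)}{\bar m_k},
\qquad\text{and let}\qquad
\sigma^2=\sum_g\E\xi_g^2=\sum_k\frac{a_k^2\,\E_kr_k^2}{G_k\bar m_k^2}.
\]
The $\xi_g$ are independent, have mean zero by \eqref{eq:count}, and satisfy $|\xi_g|\lesssim w$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
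Let $R_k$ and $L_k$ be the averages of $r_k(\A_g)$ and $|\A_g|$ over $g\in k$. Define $R_k^*$ and $L_k^*$ likewise from the $\A_g^*$. Then
\[
\hat\tau_N-\tau=\sum_ka_k\frac{R_k}{L_k},\qquad \sum_g\xi_g=\sum_ka_k\frac{R_k^*}{\bar m_k}.
\]
Since $L_k,\bar m_k\ge1$,
\[
\Bigl|\frac{R_k}{L_k}-\frac{R_k^*}{\bar m_k}\Bigr|
\le|R_k-R_k^*|+|R_k^*|\,|L_k-L_k^*|+|R_k^*|\,|L_k^*-\bar m_k| .
\]
The first two terms have norm $\lesssim\delta$ by Lemma~\ref{lem:coupling}(b), as $|R_k^*|\lesssim1$. The third has norm at most $\|R_k^*\|_4\|L_k^*-\bar m_k\|_4\lesssim1/G_k$, by Cauchy--Schwarz and Lemma~\ref{lem:coupling}(c). Summing over the cells and using $|\sd(X)-\sd(X')|\le\|X-X'\|$, we obtain
\begin{equation}\label{eq:main}
|s-\sigma|\le\Bigl\|\hat\tau_N-\tau-\sum_g\xi_g\Bigr\|\lesssim\delta+w .
\end{equation}
By Assumption~\ref{as:nondeg}, $\delta^2/s^2\le G^2/(cn)\to0$ and $w/s\to0$. Hence $\sigma/s\to1$ and $\hat\tau_N-\tau=\sum_g\xi_g+o_P(s)$. Since $w/\sigma\to0$, Lindeberg's theorem gives $\sum_g\xi_g/\sigma\rightsquigarrow\mathcal N(0,1)$, and Slutsky's theorem completes the proof.
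\end{proof}

\begin{remark}\label{rem:primitive}
Assumption~\ref{as:nondeg} holds if every $\E_kr_k^2$ is bounded away from zero and every $G_k\to\infty$, at any rates. Indeed, $\sigma^2/v$ is then bounded away from zero, while $w^2\le v/\min_kG_k$ and, by Cauchy--Schwarz, $v\ge4/G$. So $\delta+w=o(\sigma)$. Inequality \eqref{eq:main}, which did not use Assumption~\ref{as:nondeg}, gives $s/\sigma\to1$, and both parts follow.
\end{remark}

\subsection{Variance estimation}\label{app:var}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
\emph{The cluster-robust estimator.} We have $\hat V^{CR}_N=\sum_g\hat\xi_g^2$, where for $g\in k$
\[
\hat\xi_g=\frac{a_k}{G_k}\cdot\frac{\sum_{i\in\A_g}(Y_i-\hat\mu_k)}{\sqrt{L_k(L_k-M_g/G_k)}} .
\]
Compare the second fraction with $r_k(\A_g^*)/\bar m_k$. Its numerator is bounded and is within $M|\hat\mu_k-\mu_k|\le M|R_k|$ of $r_k(\A_g)$. Its denominator is at least $(G_k-1)/G_k\ge1/2$ and is within $M/G_k$ of $L_k$. Hence, by Lemma~\ref{lem:coupling},
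\begin{align*}
\|\hat\xi_g-\xi_g\|
&\lesssim\frac{|a_k|}{G_k}\Bigl(\|r_k(\A_g)-r_k(\A_g^*)\|+\|R_k\|+\|L_k-\bar m_k\|+\frac1{G_k}\Bigr)\\
&\lesssim\frac{|a_k|}{G_k}\bigl(\delta+G_k^{-1/2}\bigr).
\end{align*}
Let $Q=\sum_g\xi_g^2$. The triangle inequality in $\mathbb R^G$ gives
\[
\Bigl\|\sqrt{\hat V_N^{CR}}-\sqrt Q\Bigr\|^2\le\sum_g\|\hat\xi_g-\xi_g\|^2\lesssim\delta^2v+w^2 .
\]
Also $\E Q=\sigma^2$ and $\Var Q\le\sum_g\E\xi_g^4\lesssim w^2\sigma^2$. Since $\sigma|\sqrt Q-\sigma|\le|Q-\sigma^2|$, we get $\|\sqrt Q-\sigma\|\lesssim w$; this is trivial if $\sigma=0$. Thus
\begin{equation}\label{eq:se}
\Bigl\|\sqrt{\hat V_N^{CR}}-\sigma\Bigr\|\lesssim\delta\sqrt v+w .
\end{equation}
The right side is $o(s)$ and $\sigma/s\to1$, so $\hat V_N^{CR}/s^2\xrightarrow{P}1$.

\emph{The heteroskedasticity-robust estimator.} Define
\[
q_k(\A)=\Bigl[\sum_{i\in\A}\bigl(Y_i(z_k,\A)-\mu_k\bigr)^2\Bigr]^{1/2},
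\qquad
\sigma_{HR}^2=\sum_k\frac{a_k^2\,\E_kq_k^2}{G_k\bar m_k^2}.
\]
In $\xi_g$, replace $r_k$ by $q_k$. In $\hat\xi_g$, replace the sum of the residuals by their Euclidean length, and $M_g$ by $1$. Then $\sum_g\hat\xi_g^2$ becomes $\hat V_N^{HR}$, and the new numerator is within $M|R_k|$ of $q_k(\A_g)$. The derivation of \eqref{eq:se} did not need the $\xi_g$ to be centered, so it gives $(\hat V_N^{HR})^{1/2}=\sigma_{HR}+o_P(s)$. Therefore $\hat V_N^{HR}$ is ratio-consistent if and only if $\sigma_{HR}/\sigma\to1$.

In case 1-0, consider a cell $k=(z,m)$ and let $S_z^2=n^{-1}\sum_i(Y_i(z)-\mu_k)^2$. Two draws without replacement from the values $Y_i(z)$ have covariance $-S_z^2/(n-1)$. Hence
\[
\E_kq_k^2=mS_z^2,\qquad \E_kr_k^2=mS_z^2\Bigl(1-\frac{m-1}{n-1}\Bigr),
\]
and $\sigma_{HR}/\sigma\to1$.

For the other cases, take groups of size two and equal arms. Let $x_i=1$ for half the population and $x_i=-1$ for the rest, with $x$ constant on pre-existing groups in Design Case 0. Set $Y_i(z)=x_i$ in case 0-0, and $Y_i(z,\{i,j\})=(x_i+x_j)/2$ in cases 0-1 and 1-1. Then $\E_kr_k^2$ equals $4$ in Design Case 0 and tends to $2$ in Design Case 1, so Remark~\ref{rem:primitive} applies. Groupmates have equal outcomes, so $r_k^2=2q_k^2$ and $\hat V_N^{HR}/s^2\xrightarrow{P}1/2$.
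\end{proof}

\subsection{Vanishing sampling fractions}\label{app:dense}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Now we assume only that $\delta\to0$. We sharpen Lemma~\ref{lem:coupling}(b). Put $D_g=f(\A_g)-f(\A_g^*)$, fix $g<h$ in cell $k$, and condition on $(\A_g,\A_g^*)$. Let $\B=\A_g\cup\A_g^*$.

By \eqref{eq:count}, at most a fraction $2M^2/n$ of the candidates meet $\B$. Given all steps before $h$, the group $\A_h^*$ is uniform on $\cG_k$, and $\A_h$ is uniform on at least half of $\cG_k$ once $M^2\delta^2\le1/2$. So each of them meets $\B$ with conditional probability $\lesssim1/n$.

The conditional law of the construction is unchanged if we permute the units outside $\B$ (Design Case 1) or the pre-existing groups outside $\B$ (Design Case 0). These permutations act transitively on the candidates in $\cG_k$ that avoid $\B$. Hence each of $\A_h$ and $\A_h^*$, given that it avoids $\B$, is uniform over those candidates. The conditional means of $f(\A_h)$ and $f(\A_h^*)$ are thus within $O(1/n)$ of the same number, and $|\E D_gD_h|\lesssim1/n$. Together with Lemma~\ref{lem:coupling}(a), this gives
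\[
\|\bar f-\bar f^*\|^2=\frac1{G_k^2}\sum_{g,h\in k}\E D_gD_h\lesssim\frac{\delta^2}{G_k}+\frac1n\le\frac{2\delta^2}{G_k}.
\]
With this bound, the right side of \eqref{eq:main} improves to $\delta\sqrt v+w$, which is also the right side of \eqref{eq:se}. Because the cell shares are bounded below, $v$ and $w$ are $O(1/G)$. Both errors are therefore $o(G^{-1/2})=o(s)$, and the rest of each proof is unchanged.

For sharpness, let $N/n\to\lambda\in(0,1)$. Take singleton groups, equal arms, and $Y_i(1)=x_i=-Y_i(0)$, with the signs $x_i$ balanced as above. Then $\hat\tau_N$ is twice the mean of a simple random sample of $N$ signs, so $Ns^2=4(n-N)/(n-1)\to4(1-\lambda)$ and both assumptions hold. On the other hand, $\hat V_N^{CR}=\sum_k(1-\hat\mu_k^2)/(N/2-1)$ and $\hat\mu_k\xrightarrow{P}0$. Hence $\hat V_N^{CR}/s^2\xrightarrow{P}1/(1-\lambda)\ne1$.
\end{proof}

\end{document}
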